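\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Tube}{\mathsf{U}}
\DeclareMathOperator{\supp}{supp}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}

\title{{\sc The Optimal Complexity of Stochastic Subspace Descent\\ with and without Persistence of Memory}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

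\begin{abstract}
Ghosh, Ng, Poirion and Takeda speed up stochastic subspace descent in $\RR^n$ by adding a guidance vector to each random $d$-dimensional subspace. The vector is refreshed every $r$ iterations, and has alignment $\gamma$ with the gradient when it is new. We determine the best iteration complexity that any algorithm can achieve with these resources. For $L$-smooth functions with initial gap $\Delta$ and gradient tolerance $\epsilon$, it is
\[
\Theta\left(\frac{T}{d/n+\gamma/r}\right),\qquad T=\frac{L\Delta}{\epsilon^2},
\]
for all $d,r,\gamma$, all $n\ge 41$ and all $T$ above an absolute constant. The upper bound sharpens their main theorem and removes its restrictions on the alignment and the refresh period. The main work is the lower bound: every randomised algorithm needs $\Omega(nT)$ exact function values and directional derivatives, even to succeed with probability above $2^{-n}$. This answers a question of Peng, Tang and Jia. Earlier bounds of order $nT$ required $n\gtrsim T\log T$, and covered either function values alone or deterministic algorithms alone. Ours needs no relation between the dimension and the accuracy.
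\end{abstract}

\section{Introduction}
We consider the unconstrained problem
\begin{equation}
\min_{x\in\RR^n}f(x),
\end{equation}
where $f$ has an $L$-Lipschitz gradient, satisfies $f(0)-\inf f\le\Delta$, and need not be convex. The goal is a point whose gradient has norm at most $\epsilon$. Throughout, $T=L\Delta/\epsilon^2$.

Gradient descent reaches this goal in $O(T)$ iterations, with $n$ directional derivatives in each. Stochastic subspace descent (SSD) \cite{kozak} takes only $d$ directional derivatives per iteration, and runs for $O(nT/d)$ iterations. Both methods therefore use $O(nT)$ directional derivatives in total.

\subsection{Motivation}
SSD discards what it learns about the gradient after every step, although the gradient changes slowly. Ghosh, Ng, Poirion and Takeda \cite{gnpt} propose to keep some of this information, under the name \emph{persistence of memory}. They force every subspace to contain a \emph{guidance vector}, which an oracle renews every $r$ iterations. A new vector has \emph{alignment} (expected squared cosine) at least $\gamma$ with the gradient. Their main result \cite[Theorem 1]{gnpt} gives $O(T)$ iterations for constant alignment and step size $\alpha\asymp1/L$. It requires $\gamma>\sqrt{d/n}$, confines $\alpha$ to a window, and ties $r$ to $\alpha$.

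Two questions remain. What is the true dependence on $d$, $\gamma$ and $r$? And can a better use of memory make the refreshes much rarer, or bring the total work below $nT$? The second question concerns all algorithms, and its core was open even without guidance. Peng, Tang and Jia \cite{ptj} ask whether randomised algorithms need $\Omega(nT)$ scalar observations when they may see projections of the gradient.

\subsection{The Worst-Case Value of Memory}
We answer both questions up to absolute constants.

\subsubsection{Iteration Complexity}
Theorem \ref{thm:upper} is a new guarantee for the algorithm of \cite{gnpt}. It holds for every alignment, every refresh period and every step size up to $1/L$, and it is never worse than \cite[Theorem 1]{gnpt}. With their refresh period it improves the dependence on the step size from $(\alpha L)^{-2}$ to $(\alpha L)^{-1}$. At $\alpha=1/L$ it gives $O(T/(d/n+\gamma/r))$ iterations. Theorem \ref{thm:optimal} shows that no algorithm with the same resources does better, whatever it stores or computes.

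\subsubsection{Computational Cost}
The optimality rests on Theorem \ref{thm:lower}, our principal result. It states that randomised algorithms need $\Omega(nT)$ scalar observations. The table compares it with the closest earlier lower bounds.
\begin{center}
\small
\begin{tabular}{lllll}
\hline
 & Algorithms & Oracle & Dimension & Bound\\
\hline
Xia, Yuan \cite{xy} & randomised & values & $n\gtrsim T\log T$ & $\Omega(nT)$\\
Peng, Tang, Jia \cite{ptj} & deterministic & values, projections & $n\ge T\log(en)$ & $\Omega(nT)$\\
Peng, Tang, Jia \cite{ptj} & randomised & values, projections & $n\ge T$ & $\Omega(n)$\\
Zhou, Liu, Suzuki \cite{zls} & randomised & values, gradients & $n\ge7$ & $\Omega(T)$\\
Theorem \ref{thm:lower} & randomised & values, projections & $n\ge41$ & $\Omega(nT)$\\
\hline
\end{tabular}
\end{center}

\subsubsection{The Exchange Rate Between Refreshes and Directional Derivatives}
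An algorithm that makes $Q$ scalar observations and $R$ refreshes must have $Q/n+\gamma R\gtrsim T$. In the worst case, then, a refresh is worth about $\gamma n$ directional derivatives, however long it is reused. Guidance improves the order of the iteration count exactly when $\gamma/r\gg d/n$.

\subsection{Related Works}
\paragraph{Random Directions and Guidance.}
The $O(nT)$ upper bound for random directions is classical \cite{ns,kozak}. Surrogate gradients were combined with random search in \cite{guided}. Cheng, Wu and Zhu \cite{cwz} analyse, for convex objectives, steps in the span of a prior and of random directions. Directional hints are studied further in \cite{rqm}. The scheme with periodic refreshes that we study is that of \cite{gnpt}.

\paragraph{Lower Bounds in High Dimension.}
Carmon, Duchi, Hinder and Sidford \cite{cdhs} prove that $\Omega(T)$ gradients are necessary when the dimension is large. The bounds of order $nT$ in \cite{xy,ptj} build on their chain, which uses a new orthogonal direction for each of its $\Theta(T)$ links. It therefore needs $n\gtrsim T$. Our proof shares three devices with this line of work. One is the standard comparison with an oracle that omits the future links. The other two, a well whose centre moves in a hidden direction and the reduction of exact replies to linear measurements, appear in \cite{xy}. That paper also has recursive constructions, for a stochastic oracle.

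\paragraph{Lower Bounds in Fixed Dimension.}
Hiding a stationary point at the end of a valley goes back to Vavasis \cite{vavasis}; see \cite{bm} for randomised algorithms. Zhou, Liu and Suzuki \cite{zls} prove that $\Omega(T)$ gradients are needed for every $n\ge7$. Ou, Paudice and Wang \cite{opw} independently reach $n=6$ up to logarithms, by nesting rooms with hidden exits. We also nest rooms with hidden exits, and claim no priority for that idea. These bounds count full gradients and do not give the factor $n$. What is new here is a recursion in which every unit of descent costs $\Omega(n)$ scalar observations, with constants that depend on neither the dimension nor the depth.

\subsection{Structure and Notation of the Paper}
Section \ref{sec:results} states the results, Section \ref{sec:applications} gives two applications, and Section \ref{sec:ideas} outlines the arguments. The appendices contain complete proofs, which use none of the lower bounds above. Norms are Euclidean for vectors and operator norms for matrices. We write $u_+=\max\{u,0\}$, and $\supp$ for the closed support. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

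\section{Main Results}\label{sec:results}
\subsection{Preliminaries}
\begin{defn}[Function Class]
$\cF(n,L,\Delta)$ is the set of differentiable $f:\RR^n\to\RR$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$.
\end{defn}

\begin{defn}[Queries]
A \emph{query} is a pair $(x,P)$ with $x\in\RR^n$ and $P\in\RR^{n\times j}$, where $j\ge0$. It returns $f(x)$ and $P^\top\nabla f(x)$, and its \emph{cost} is $j+1$. For $f\in C^\infty$, an \emph{enriched query} returns, at the same cost, the derivatives of all orders of $u\mapsto f(x+Pu)$ at $u=0$.
\end{defn}
This is the cost model of \cite{ptj}. An algorithm chooses its queries and its output as arbitrary measurable functions of a random seed and the earlier answers. The answers are exact, and there is no restriction on memory, computation or the location of queries.

\begin{defn}[Guidance Oracle]
Let $\gamma\in[0,1]$. Called at $x$, a \emph{$\gamma$-guidance oracle} returns a random unit vector $\hat v$ such that, conditionally on the past,
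\[
\EE\left[\inner{\hat v,\nabla f(x)}^2\right]\ge\gamma\norm{\nabla f(x)}^2 .
\]
Each call is a \emph{refresh}.
\end{defn}

\subsection{Algorithm}
Algorithm \ref{alg} is the method of \cite{gnpt}, with the refresh period as a free parameter. Throughout, $d$ and $r$ are integers with $1\le d\le n-1$ and $r\ge1$.

\begin{algorithm}[h]
\caption{SSD with a periodically refreshed guidance vector \cite{gnpt}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} step size $\alpha$, subspace dimension $d$, period $r$; set $x_0=0$
\For{$k=0,1,2,\ldots$}
\State If $r$ divides $k$, obtain $\hat v_k$ from the guidance oracle at $x_k$; otherwise set $\hat v_k=\hat v_{k-1}$
\State Draw a uniformly random orthonormal $d$-frame $\tilde P_k$ in $\hat v_k^\perp$, and set $P_k=(\hat v_k\ \ \tilde P_k)$
\State $x_{k+1}\gets x_k-\alpha P_kP_k^\top\nabla f(x_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

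We compare it with every algorithm that has the same resources.
\begin{defn}[Optimal Iteration Count]
A \emph{$(d,r)$-method} is a randomised algorithm that starts from $x_0=0$. In iteration $k\ge0$ it makes queries of total cost at most $d+2$, may make one refresh if $r$ divides $k$, and names an arbitrary point $x_{k+1}$. Let $N^\star$ be the least $N$ for which some $(d,r)$-method guarantees
\[
\min_{k\le N}\EE\left[\norm{\nabla f(x_k)}^2\right]\le\epsilon^2
\]
for every $f\in\cF(n,L,\Delta)$ and every $\gamma$-guidance oracle.
\end{defn}

\subsection{Optimal Iteration and Computational Complexities}
\begin{thm}[Iteration Complexity]\label{thm:upper}
Let $f\in\cF(n,L,\Delta)$, $\gamma\in[0,1]$ and $0<\alpha\le1/L$. Put $\theta=d/(n-1)$ and $\sigma_r=\sum_{i=0}^{r-1}(1-\alpha L)^{2i}$. With any $\gamma$-guidance oracle, Algorithm \ref{alg} satisfies $\min_{k<N}\EE\norm{\nabla f(x_k)}^2\le\epsilon^2$ whenever
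\begin{equation}\label{eq:upper}
N\ge\frac{\alpha^{-1}(1-\alpha L/2)^{-1}\Delta}{\max\left\{\theta+(1-\theta)\gamma/r,\ \gamma\sigma_r/r\right\}}\,\epsilon^{-2}.
\end{equation}
\end{thm}

\begin{rem}
In \cite{gnpt} the period is $r=\frac{1-2\alpha L}{4\alpha L(1-\alpha L)}\log\frac{\gamma}{\delta+\sqrt\theta}$ for a threshold $\delta$. Their Theorem 1 has the numerator of \eqref{eq:upper} and the denominator
\[
\theta+(1-\theta)\gamma/r-t_0(1-\theta)\sqrt\theta\,(1-1/r),\qquad t_0>4/9 .
\]
So \eqref{eq:upper} is never worse. For fixed $\gamma>\delta>0$, small $\theta$ and small steps in their window, their bound is at least of order $T/(\alpha L)^2$, while \eqref{eq:upper} is of order $T/(\alpha L)$. Near the lower end of that window the gain is at least of order $\sqrt{n/d}$.
\end{rem}

\begin{thm}[Lower Bound for Directional Derivatives]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $n\ge41$ and $T=L\Delta/\epsilon^2\ge6/c_0$. Then there is a random $C^\infty$ function $f\in\cF(n,L,\Delta)$ such that, for every randomised algorithm whose enriched queries have total cost at most $c_0nT$,
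\[
\PP\left[\norm{\nabla f(x)}\ge2\epsilon\text{ at every queried point }x\text{ and at the output}\right]\ge1-2^{-n}.
\]
\end{thm}

\begin{rem}
Some lower limit on $n$ is necessary, because for $n\le5$ randomised algorithms need only $o(T)$ gradients \cite{opw}. For $7\le n\le40$ the factor $n$ is a constant, and the order $nT$ at constant success probability is given by \cite{zls}. We have not optimised the number $41$, nor the constant $c_0$, which is very small.
\end{rem}

\begin{thm}[Optimal Iteration Complexity]\label{thm:optimal}
Let $n\ge41$, $T\ge6/c_0$ and $\gamma\in[0,1]$.
\begin{enumerate}
\item[(i)] There is a $\gamma$-guidance oracle for which the conclusion of Theorem \ref{thm:lower} holds for every algorithm whose query cost $Q$ and number of refreshes $R$ always satisfy $Q/n+\gamma R\le c_0T/3$.
\item[(ii)] For all $d$ and $r$,
\begin{equation}\label{eq:optimal}
\frac{c_0}{24}\cdot\frac{T}{d/n+\gamma/r}\ \le\ N^\star\ \le\ \left\lceil\frac{4T}{d/n+\gamma/r}\right\rceil .
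\end{equation}
Algorithm \ref{alg} with $\alpha=1/L$ attains the upper bound.
\end{enumerate}
\end{thm}

In particular, if $d=o(n)$, a method can guarantee $O(T)$ iterations only if $r=O(1)$. This is so even when each refresh gives the exact direction of the gradient.

The next corollary is the sharp counterpart of \cite[Theorem 2]{gnpt} for oracle costs. In it and in Section \ref{sec:applications}, to \emph{solve} a class means to output $\hat x$ with $\EE\norm{\nabla f(\hat x)}^2\le\epsilon^2$ for each of its members.

\begin{cor}[Computational Complexity]\label{cor:cost}
Let $n\ge41$, $T\ge6/c_0$ and $\gamma\in(0,1]$. Charge $\xi>0$ for each unit of query cost and $\nu\ge\xi$ for each refresh. The least budget that solves $\cF(n,L,\Delta)$ with every $\gamma$-guidance oracle is $\Theta(T\min\{n\xi,\nu/\gamma\})$.
\end{cor}

These are worst-case statements. They do not exclude larger gains for particular objectives or oracles, such as in the strongly convex local regime of \cite{gnpt}.

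\section{Applications to Machine Learning}\label{sec:applications}
\subsection{Sparse Functions}
Call $f$ \emph{$s$-sparse} if $f(x)=f(\Pi x)$ for an unknown orthogonal projection $\Pi$ of rank $s$. For coordinate projections, the guided method of \cite[Theorem 3]{gnpt} uses on the order of $s\log(n/s)T$ directional derivatives. Unguided methods use $O(sT)$; see \cite[Theorem 6]{gnpt} and \cite{ptj}. The latter order is optimal.

\begin{cor}[Sparse Computational Complexity]\label{cor:sparse}
Let $41\le s\le n$ and $T\ge6/c_0$. The least query cost that solves the $s$-sparse members of $\cF(n,L,\Delta)$ is $\Theta(sT)$. The lower bound holds even if $\Pi$ is a known coordinate projection.
\end{cor}

\subsection{Black-Box and Forward-Mode Optimisation}
A function value is a query of cost one. A partial derivative, or a pass of forward-mode differentiation, is a query of cost two. Theorem \ref{thm:lower} therefore shows that the classical $O(nT)$ guarantees of finite differences, coordinate descent and random directions are optimal, uniformly in $n\ge41$ and $T\ge6/c_0$. For function values, this removes the condition $n\gtrsim T\log T$ of \cite{xy} on the class $\cF(n,L,\Delta)$. Since enriched queries are allowed, Hessians restricted to the sampled subspaces do not help on this class either.

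\section{Proof Ideas}\label{sec:ideas}
\subsection{The Upper Bound}
The component of the gradient along the guidance vector can shrink only if the iterate moves, and every move decreases $f$. So a fast loss of alignment is itself a sign of progress. Lemma \ref{lem:persist} makes this precise along each sample path, and no alignment threshold has to be maintained.

\subsection{The Lower Bound}
Write $x=(t,y)$, where $t$ is a scalar that we call time, and $y$ consists of two \emph{registers} of dimension $m\approx n/2$. The hard function increases with $t$, except in a thin tube where it decreases. Its gradient is small only near the end of the tube.

\paragraph{One Step Costs $\Omega(n)$.}
During a constant amount of time, the tube shifts by a random vector $b$ of known length. The distance from $y$ to its centre then depends on $b$ only through inner products. A query of cost $j+1$ reveals at most $j+1$ new linear measurements of $b$, and $m/2$ measurements are too few to locate $b$.

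\paragraph{Rooms.}
After time $H$ the tube lies about $H$ below its surroundings. Smoothness then forces walls of width $\sqrt H$, and an algorithm could follow such walls in long strides. We therefore place each stretch of the tube on the flat floor of a \emph{room}, whose walls do not depend on that stretch. A room is wide in one register, where its exit is hidden, and narrow in the other, so that it is hard to find. Consecutive rooms exchange the two registers. A sequence of rooms, followed by an exit tube, forms one stretch of the next level.

\paragraph{No Loss with Depth.}
Three quantities could deteriorate with the number of levels. The Hessian does not, because each level sits where the level above is locally constant, apart from explicit transition regions. The fraction of time spent in exit tubes is summable over the levels. The probability of finding a future room by luck is also summable, and is exponentially small in $m$.

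\begin{thebibliography}{99}
\bibitem{bm} S.~Bubeck and D.~Mikulincer. How to trap a gradient flow. In \emph{COLT}, 2020.
\bibitem{cdhs} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem{cwz} S.~Cheng, G.~Wu and J.~Zhu. On the convergence of prior-guided zeroth-order optimization algorithms. In \emph{NeurIPS}, 2021.
\bibitem{gnpt} S.~Ghosh, C.~Z.~Q. Ng, P.-L. Poirion and A.~Takeda. Gradient descent with stochastic subspaces via persistence of memory. arXiv:2609.18416.
\bibitem{kozak} D.~Kozak, S.~Becker, A.~Doostan and L.~Tenorio. A stochastic subspace approach to gradient-free optimization in high dimensions. \emph{Computational Optimization and Applications}, 79, 2021.
\bibitem{guided} N.~Maheswaranathan, L.~Metz, G.~Tucker, D.~Choi and J.~Sohl-Dickstein. Guided evolutionary strategies: augmenting random search with surrogate gradients. In \emph{ICML}, 2019.
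\bibitem{ns} Y.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 17, 2017.
\bibitem{opw} W.~Ou, A.~Paudice and X.~Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
\bibitem{ptj} Y.~Peng, Z.~Tang and W.~Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550.
\bibitem{rqm} A.~Ryabchenko, J.~Qian and W.~Mou. Adaptively incorporating directional hints into zeroth-order optimization. arXiv:2609.08277.
\bibitem{vavasis} S.~A. Vavasis. Black-box complexity of local minimization. \emph{SIAM Journal on Optimization}, 3, 1993.
\bibitem{xy} Y.~Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
\bibitem{zls} H.~Zhou, C.~Liu and T.~Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
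\end{thebibliography}

\appendix

\section{Mathematical Tools}
\begin{lem}[Small Caps]\label{lem:cap}
Let $b$ be uniform on the sphere of radius $D$ in $\RR^m$, where $m\ge2$. For every $z\in\RR^m$ and $\rho>0$, we have $\PP[\norm{b-z}\le\rho D]\le\rho^{m-1}$.
\end{lem}
\begin{proof}
The cap lies on the boundary of the convex set $\{\norm x\le D\}\cap\{\norm{x-z}\le\rho D\}$. Surface area is monotone under inclusion of convex sets, so the area of the cap is at most that of a sphere of radius $\rho D$.
\end{proof}

\begin{lem}[Adaptive Measurements]\label{lem:measure}
Let $b$ be as above with $m\ge20$, and let $M=\lfloor m/2\rfloor$. Suppose $z$ is a function of at most $M$ adaptively chosen linear measurements of $b$. Then for $0<\rho\le1$,
\[
\PP[\norm{b-z}\le\rho D]\le2^m\rho^{m/2-1}.
\]
\end{lem}
\begin{proof}
Take $D=1$. By Gram--Schmidt and padding, we may assume that there are exactly $M$ measurement vectors and that they are orthonormal. Given the first $i$ outcomes, the component of $b$ orthogonal to the first $i$ vectors is uniform on a sphere in their orthogonal complement. This follows by induction on $i$, because the next vector is determined by those outcomes. Hence the outcomes have the law of the first $M$ coordinates of $b$.

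Put $m'=m-M\ge m/2$. The radius $\varsigma$ of the last sphere satisfies $\varsigma^2\sim\mathrm{Beta}(m'/2,M/2)$. Lemma \ref{lem:cap}, applied conditionally in dimension $m'$, bounds the probability by
\[
\rho^{m'-1}\,\EE\left[\varsigma^{-(m'-1)}\right]=\rho^{m'-1}\frac{\mathrm B(1/2,M/2)}{\mathrm B(m'/2,M/2)} .
\]
The numerator is at most $\int_0^1u^{-1/2}du=2$. Restricting the integral to $[1/4,3/4]$ shows that the denominator is at least $\frac12\,4^{2-m/2}=2^{3-m}$.
\end{proof}

\section{Proof for Iteration Complexity (Theorem \ref{thm:upper})}
Put $\lambda=\alpha L\in(0,1]$. Then $\sigma_1=1$, $\sigma_{r+1}=1+(1-\lambda)^2\sigma_r$ and $\sigma_r\le1/(\lambda(2-\lambda))$.

\begin{lem}[Pathwise Persistence]\label{lem:persist}
Suppose $e_k\ge a_k\ge0$ for $0\le k<r$, and $a_{k+1}\ge a_k-\lambda e_k$ for $0\le k<r-1$. Then $\sum_{k<r}e_k^2\ge\sigma_ra_0^2$.
\end{lem}
\begin{proof}
The case $r=1$ is clear. For $r+1$ terms, the induction hypothesis gives
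\[
\sum_{k\le r}e_k^2\ge e_0^2+\sigma_r(a_0-\lambda e_0)_+^2 .
\]
The right side is convex in $e_0$, and its derivative at $e_0=a_0$ is $2a_0(1-\sigma_r\lambda(1-\lambda))\ge0$. Its minimum over $e_0\ge a_0$ is therefore $(1+(1-\lambda)^2\sigma_r)a_0^2=\sigma_{r+1}a_0^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $g_k=\nabla f(x_k)$, $e_k=\norm{P_k^\top g_k}$, $a_k=|\inner{\hat v_k,g_k}|$ and $\mu=\min_{k<N}\EE\norm{g_k}^2$. Smoothness gives $f(x_k)-f(x_{k+1})\ge\alpha(1-\lambda/2)e_k^2$, so
\begin{equation}\label{eq:telescope}
\alpha(1-\lambda/2)\sum_{k<N}\EE e_k^2\le\Delta .
\end{equation}
We bound the sum from below in two ways.

First, $\EE e_k^2=(1-\theta)\EE a_k^2+\theta\,\EE\norm{g_k}^2$. At least $N/r$ of the indices are refreshes, and at each of them $\EE a_k^2\ge\gamma\mu$. So the sum is at least $N\mu(\theta+(1-\theta)\gamma/r)$.

Second, $e_k\ge a_k$, and between refreshes $a_{k+1}\ge a_k-L\norm{x_{k+1}-x_k}=a_k-\lambda e_k$. By Lemma \ref{lem:persist}, a cycle of $r'\le r$ iterations that starts with a refresh contributes at least $\sigma_{r'}\gamma\mu$. Since $\sigma_{r'}/r'\ge\sigma_r/r$, the sum is at least $N\mu\gamma\sigma_r/r$.

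Inserting the larger bound in \eqref{eq:telescope} proves the theorem.
\end{proof}

\section{Proof for the Lower Bound (Theorem \ref{thm:lower})}
\subsection{Setting}
Let $m=\lfloor(n-1)/2\rfloor\ge20$. We work with points $(t,y)\in\RR\times\RR^{2m}$. Split $\RR^{2m}=E_0\oplus E_1$ into two orthogonal subspaces of dimension $m$, with projections $\Pi_0$ and $\Pi_1$.

\paragraph{Profiles.}
Fix three $C^\infty$ functions of one variable.
\begin{itemize}
\item $\psi$ is nonincreasing, equals $1$ on $(-\infty,1/2]$, equals $0$ on $[1,\infty)$, and has $|\psi'|\le3$.
\item $h$ is convex, with $h(u)=0$ for $u\le-1$ and $h(u)=u$ for $u\ge1$. Thus $0\le h'\le1$, $u_+\le h(u)\le u_++1$ and $h(u-1)\le u_+$.
\item $\phi$ is constant near $0$, with $\phi(u)=u$ for $u\ge1$ and $0\le\phi'\le1$. Thus $u\le\phi(u)\le\max\{u,1\}$ for $u\ge0$.
\end{itemize}
For a point $p$, a centre curve $c(t)$ and a radius $\varrho(t)$, define the \emph{cone} and the \emph{tube}
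\[
S_p(t,y)=t-\phi(\norm{y-p}),\qquad
\Tube_{c,\varrho}(t,y)=h\big(t-\phi(\norm{y-c(t)})\big)\,\psi\left(\frac{\norm{y-c(t)}}{\varrho(t)}\right).
\]
The centre and the radius may be constants.

\paragraph{Scales.}
Starting from a number $H_0$, define for $\ell\ge1$
\[
k_\ell=\lfloor H_{\ell-1}^{1/6}\rfloor,\qquad w_\ell=2H_{\ell-1},\qquad D_\ell=k_\ell H_{\ell-1},\qquad H_\ell=k_\ell^2H_{\ell-1}+60D_\ell .
\]
Here $w_\ell$ will be a wall width, $D_\ell$ the length of a hidden shift, and $H_\ell$ a duration. Fix $H_0$ to be an absolute constant so large that $w_1\ge10$ and, for all $\ell\ge1$,
\begin{equation}\label{eq:scales}
k_\ell\ge60,\qquad H_{\ell+1}\le w_\ell^2,\qquad k_{\ell+1}^2\le H_{\ell-1}^{1/2},\qquad\sum_{i\ge1}k_i^{-1/5}\le2^{-8}.
\end{equation}
This is possible because $k_\ell\ge60$ gives $60H_{\ell-1}\le H_\ell\le2H_{\ell-1}^{4/3}$, while $(4/3)^2<2$ and $4/9<1/2$. We will freely use
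\[
30w_\ell\le D_\ell\le H_\ell/60,\qquad w_{\ell+1}=2H_\ell .
\]

\paragraph{Admissibility.}
A function $G$ is \emph{admissible} at a point if, at that point,
\[
\partial_tG\ge\tfrac34\qquad\text{or}\qquad\partial_tG\le\tfrac54\norm{\nabla_yG}.
\]
For $F=t-2G$, the first case gives $\partial_tF\le-1/2$, and the second gives $\partial_tF+\frac54\norm{\nabla_yF}\ge1$. Hence
\begin{equation}\label{eq:admissible}
G\text{ is admissible}\quad\Longrightarrow\quad\norm{\nabla(t-2G)}\ge1/2 .
\end{equation}
To check admissibility we use, for $y\ne p$, the derivation
\[
V_p=\partial_t+\inner*{\frac{y-p}{\norm{y-p}},\nabla_y}.
\]
If $V_pG\le0$ at a point, then $G$ is admissible there. Also, $V_pS_p=0$ wherever $\norm{y-p}\ge1$.

\paragraph{Hessian Bounds.}
For $w\ge1$, call $\chi$ a \emph{$w$-cutoff} if $0\le\chi\le1$, $\norm{\nabla\chi}=O(1/w)$ and $\norm{\nabla^2\chi}=O(1/w^2)$. A product of at most three $w$-cutoffs is a $w$-cutoff. If $A$ has first and second derivatives of norm $O(1)$, the product rule gives
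\begin{equation}\label{eq:product}
\norm{\nabla^2(A\chi)}=O(1)\quad\text{at every point where }|A|\le2w^2\text{ or that lies outside }\supp\chi .
\end{equation}
The Hessian of $z\mapsto\norm z$ has norm $1/\norm z$ in every dimension. So $S_p$ and its compositions with translates of $h$ qualify as $A$, and $\psi(\norm{y-p}/w)$ is a $w$-cutoff, with constants independent of $m$.

Call $G$ \emph{regular} at a point if it is admissible there and $\norm{\nabla^2G}\le\Lambda$ there. Here $\Lambda$ is an absolute constant that exceeds the bounds given by \eqref{eq:product} for the explicit formulas in Lemma \ref{lem:tube} and in Cases 1, 2 and 4 of Lemma \ref{lem:chain}. Those bounds depend on neither the level nor $\Lambda$.

\begin{lem}[Tubes]\label{lem:tube}
Let $w\ge10$. Suppose $\varrho\ge w$, $\norm{c'}\le1/4$, $0\le\varrho'\le1/4$ and $\norm{c''}+|\varrho''|=O(1/w)$. Then $\Tube_{c,\varrho}$ is regular at every point with $3\le t\le w^2$.
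\end{lem}
\begin{proof}
Let $u=(y-c(t))/\varrho(t)$. Where $\norm u\le1$, its first derivatives are $O(1/w)$ and its second derivatives are $O(1/w^2)$. So $\psi(\norm u)$ is a $w$-cutoff. The other factor is at most $w^2$ and has bounded first and second derivatives, so \eqref{eq:product} applies.

Write $\Tube_{c,\varrho}(t,y)=G(t,z)$ with $z=y-c(t)$ and $G=\Tube_{0,\varrho}$. Then $\partial_t\Tube_{c,\varrho}=\partial_tG-\inner{c',\nabla_zG}$. If $\norm z<1$, then $G=S_0$ nearby, so $\partial_t\Tube_{c,\varrho}\ge3/4$. If $\norm z\ge1$, then
\[
V_0G=h(S_0)\,\psi'\left(\frac{\norm z}{\varrho}\right)\frac1\varrho\left(1-\frac{\norm z\varrho'}{\varrho}\right)\le0,
\]
because the factor $\psi'$ vanishes for $\norm z\ge\varrho$. Hence $\partial_t\Tube_{c,\varrho}\le\frac54\norm{\nabla_zG}$.
\end{proof}

\subsection{Build-up: Blocks and Chains}
\begin{defn}[Block]
Let $\ell\ge1$ and $\iota\in\{0,1\}$, and let $q-p\in E_\iota$ with $\norm{q-p}\le2D_\ell$. A \emph{level-$\ell$ block of type $\iota$ from $p$ to $q$} is a $C^\infty$ function $\Gamma(t,y)$ with the following properties.
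\begin{enumerate}
\item[(B1)] $\Gamma=\Tube_{p,w_1}$ for $t\le2w_1$, and $\Gamma=\Tube_{q,w_\ell}$ for $t\ge H_\ell-2w_\ell$.
\item[(B2)] On $\supp\Gamma$ we have $\norm{y-p}\le\max\{w_1,t-2\}$ and $\norm{\Pi_{1-\iota}(y-p)}\le w_\ell$.
\item[(B3)] $0\le\Gamma\le h(t)$.
\item[(B4)] $\Gamma$ is regular at every point with $2w_1\le t\le H_\ell$.
\end{enumerate}
Its \emph{exit set} is $W=\{y:\norm{\Pi_\iota(y-q)}\le4w_\ell\}$.
\end{defn}

\paragraph{Blocks of Level 1.}
Take
\begin{equation}\label{eq:base}
\Gamma=\Tube_{c,w_1},\qquad c(t)=p+\kappa(t)(q-p),\qquad\kappa(t)=\psi\left(\frac{2w_1+30D_1-t}{30D_1}\right).
\end{equation}
Here $\kappa=0$ for $t\le2w_1$, $\kappa=1$ for $t\ge2w_1+15D_1$, and $\norm{c'}\le1/5$. This gives (B1). On the support, $\norm{y-p}\le w_1+(t-2w_1)_+/5$, and $c(t)-p\in E_\iota$. This gives (B2). Property (B3) is clear, and (B4) is Lemma \ref{lem:tube}.

\paragraph{Chains.}
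Fix $\ell$ and write $(H,D,w)=(H_\ell,D_\ell,w_\ell)$. Let $1\le K\le k_{\ell+1}^2$ and $t_j=jH$, so that $t_K\le H_{\ell+1}\le w^2$. Take alternating types $\iota_1,\dots,\iota_K$ and points $p_0,\dots,p_K$ with $\norm{p_j-p_0}\le2D$. For each $j$, take a level-$\ell$ block of type $\iota_j$ from $p_{j-1}$ to $p_j$, with exit set $W_j$. Let $\Gamma_j(t,y)$ be its value at $(t-t_{j-1},y)$.

When $j$ is understood, write $\tau=t-t_{j-1}$, $z=y-p_{j-1}$ and $S=S_{p_{j-1}}$. Define the \emph{rooms} by $R_1=0$ and, for $j\ge2$, by $R_j=A_j\chi_j$, where
\[
A_j=S-h(S-t_{j-1}),\qquad
\chi_j=\psi\left(\frac{\norm z}{w}-\frac14h\Big(\frac{4\tau}{w}-1\Big)\right)\psi\left(\frac{\norm{\Pi_{1-\iota_j}z}}{4w}\right).
\]
Each factor of $\chi_j$ is a fixed function of $(\tau/w,z/w)$, and equals $1$ where the norm inside it is at most $w/2$. So both factors are $w$-cutoffs. The arguments of both have nonnegative derivative along $V_{p_{j-1}}$, since $h'\le1$. Hence
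\begin{equation}\label{eq:outgoing}
V_{p_{j-1}}\chi_j\le0 .
\end{equation}

Let $\eta_j(t)=\psi((t_j-t)/w)$. This $w$-cutoff is nondecreasing, equals $0$ for $t\le t_j-w$, and equals $1$ for $t\ge t_j-w/2$. Let $I_j=[t_{j-1}-2,\,t_j-2]$, except that $I_1$ is extended to $-\infty$ and $I_K$ to $+\infty$. The \emph{chain} is
\begin{equation}\label{eq:chain}
\cC=(1-\eta_j)(R_j+\Gamma_j)+\eta_j\Tube_{p_j,w}\qquad\text{for }t\in I_j .
\end{equation}
Its \emph{$j$-th truncation} $\cC^{[j]}$ equals $\cC$ for $t\in I_1\cup\dots\cup I_{j-1}$, and equals $(1-\eta_j)(R_j+\Gamma_j)$ for all other $t$.

\begin{lem}[Chains]\label{lem:chain}
The functions $\cC$ and $\cC^{[j]}$ are well defined and $C^\infty$, and the following hold.
\begin{enumerate}
\item[(C1)] $\cC=\Tube_{p_0,w_1}$ for $t\le2w_1$, and $\cC=\Tube_{p_K,w}$ for $t\ge t_K-w/2$.
\item[(C2)] On $\supp\cC$ we have $\norm{y-p_0}\le\max\{w_1,t-2\}$ and $\norm{y-p_0}\le2H$.
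\item[(C3)] $0\le\cC\le h(t)$.
\item[(C4)] $\cC$ is regular at every point with $2w_1\le t\le t_K$.
\item[(C5)] $\cC=\cC^{[j]}$ on the open set $\{y\notin W_j\cup\dots\cup W_K\}$. Moreover, $\cC^{[j]}-(1-\eta_j)\Gamma_j$ is determined by $p_0,\dots,p_{j-1}$ and the first $j-1$ blocks.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Step 1: Gluing.}
Let $j\ge2$ and $-3<\tau<-1$. Then $\eta_{j-1}=1$, so \eqref{eq:chain} with index $j-1$ gives $\Tube_{p_{j-1},w}$. For index $j$ we have $\eta_j=0$, $\Gamma_j=0$ by (B3), $A_j=S$ and $\chi_j=\psi(\norm z/w)$. As $S\ge1$ for $\norm z\le w$, this formula also gives $\Tube_{p_{j-1},w}$. So $\cC$ and its truncations are well defined and smooth.

By (B1), $\cC=\Gamma_1$ on $I_1$. For $t\ge t_K-w/2$ we have $\eta_K=1$. These two facts give (C1). They also give (C2)--(C4) for $t\in I_1$ with $t\le t_K$, and (C2)--(C3) for $t\ge t_K$. In Steps 2 and 3 we may therefore assume $j\ge2$, $t\in I_j$ and $-2\le\tau\le H$.

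\medskip\noindent\textbf{Step 2: Supports and Sizes.}
We record four facts.
\begin{enumerate}
\item[(a)] \emph{On $\supp\chi_j$ we have $\norm z\le w+\tau_+$ and $0\le A_j\le\min\{t_{j-1},\,t-h(\tau)\}$.}

The first bound follows from $h(u-1)\le u_+$. It gives $1\le H-w-2\le S\le t$. The map $u\mapsto u-h(u-t_{j-1})$ is nondecreasing, and lies between $\min\{u,t_{j-1}\}-1$ and $\min\{u,t_{j-1}\}$. This gives the bounds on $A_j$.

\item[(b)] \emph{We have $\chi_j=1$ near every point that lies in $\supp\Gamma_j$ or has $\norm z<1$.}

The first factor of $\chi_j$ equals $1$ for $\norm z\le\max\{w/2,\tau+w/4\}$. The second equals $1$ for $\norm{\Pi_{1-\iota_j}z}\le2w$. On $\supp\Gamma_j$ we have $\norm z\le\tau+1$, by (B1) if $\tau<2w_1$ and by (B2) otherwise. We also have $\norm{\Pi_{1-\iota_j}z}\le w$ there.

\item[(c)] \emph{If $\tau\ge2w_1$, then $R_j=t_{j-1}$ near each point described in (b).}

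Indeed, $\phi(\norm z)\le\tau-2$ at such a point, so $S-t_{j-1}\ge2$.

\item[(d)] \emph{Let $\psi_j=\psi(\norm{y-p_j}/w)$. For $t>t_j-2w$ we have $\Gamma_j=(S_{p_j}-t_{j-1})\psi_j$ and $\Tube_{p_j,w}=S_{p_j}\psi_j$, and these functions have the same support there.}

This follows from (B1), because $S_{p_j}-t_{j-1}\ge H-3w\ge1$ for $\norm{y-p_j}\le w$.
\end{enumerate}
By (b) and (d), $\supp\cC\subset\supp\chi_j$ in the range considered. By (a), on this support
\[
\norm{y-p_0}\le2D+w+\tau_+\le\min\{t-2,\,2H\},
\]
which is (C2). By (a), (b) and (B3), $0\le R_j+\Gamma_j\le t$. Since $0\le\Tube_{p_j,w}\le h(t)$, (C3) follows.

\medskip\noindent\textbf{Step 3: Regularity.}
There are four cases.

\emph{Case 1: $\tau<2w_1$.} Near the point,
\[
\cC=A_j\chi_j+h(S-t_{j-1})\,\psi(\norm z/w_1).
\]
Apply \eqref{eq:product} to the first term with width $w$, using (a), and to the second with width $w_1$. If $\norm z<1$, then $\cC=S$ nearby, so $\partial_t\cC=1$. Otherwise $V_{p_{j-1}}S=0$, and (a) and \eqref{eq:outgoing} give $V_{p_{j-1}}\cC\le0$.

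\emph{Case 2: $\tau\ge2w_1$, outside $\supp\Gamma_j$.} Near the point, $\cC=(1-\eta_j)A_j\chi_j$. This follows from (d) if $t>t_j-2w$, and from $\eta_j=0$ otherwise. So \eqref{eq:product} applies. If $\norm z<1$, then (c) gives $\partial_t\cC=-\eta_j't_{j-1}\le0$. Otherwise (a), \eqref{eq:outgoing} and $\eta_j'\ge0$ give $V_{p_{j-1}}\cC\le0$.

\emph{Case 3: $2w_1\le\tau<H-w$, inside $\supp\Gamma_j$.} By (c), $\cC=t_{j-1}+\Gamma_j$ near the point. It is regular by (B4), with the same constant $\Lambda$.

\emph{Case 4: $\tau\ge H-w$, inside $\supp\Gamma_j$.} By (c) and (d), near the point
\[
\cC=t_{j-1}(1-\eta_j)(1-\psi_j)+S_{p_j}\psi_j .
\]
Both terms are covered by \eqref{eq:product}. If $\norm{y-p_j}<1$, then $\partial_t\cC=1$. Otherwise
\[
V_{p_j}\cC=-t_{j-1}\eta_j'(1-\psi_j)+\big(S_{p_j}-(1-\eta_j)t_{j-1}\big)V_{p_j}\psi_j\le0,
\]
because $S_{p_j}\ge t_{j-1}$ at the point. This proves (C4).

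\medskip\noindent\textbf{Step 4: Locality.}
Let $1\le j\le K$ and $y\notin W_j\cup\dots\cup W_K$. Then $\Tube_{p_i,w}=0$ for all $i\ge j$, so $\cC=\cC^{[j]}$ on $I_j$. For $i>j$ we have $1-\iota_i=\iota_{i-1}$. The second factor of $\chi_i$ and (B2) then show that $R_i$ and $\Gamma_i$ vanish outside $W_{i-1}$. So $\cC=0$ on $I_i$, and $\cC^{[j]}=0$ there because $\eta_j=1$. The last claim of (C5) holds because $\Gamma_j=0$ on $I_1\cup\dots\cup I_{j-1}$, and $R_j$ involves only $p_{j-1}$.
\end{proof}

\paragraph{Blocks of Level $\ell+1$.}
Write $D_+=D_{\ell+1}$ and $w_+=w_{\ell+1}$. Let $q-p\in E_\iota$ with $\norm{q-p}\le2D_+$. Take a chain $\cC$ with $K=k_{\ell+1}^2$, $p_0=p$ and $\iota_K=1-\iota$. We append an exit tube that moves one register at a time. For $i=1,2$ let $\kappa_i(t)=\psi\big((t_K+30iD_+-t)/(30D_+)\big)$, and put
\[
c=p_K+\kappa_1\Pi_\iota(q-p_K)+\kappa_2\Pi_{1-\iota}(q-p_K),\qquad\varrho=w+\kappa_2(w_+-w).
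\]
Define
\begin{equation}\label{eq:next}
\Gamma=\cC\quad\text{for }t\le t_K,\qquad\Gamma=\Tube_{c,\varrho}\quad\text{for }t\ge t_K .
\end{equation}

\begin{lem}[Recursion]\label{lem:next}
The function \eqref{eq:next} is a level-$(\ell+1)$ block of type $\iota$ from $p$ to $q$. If $W$ is its exit set, then for each $j\le K$ we have $\Gamma=\cC^{[j]}$ on $\{y\notin W_j\cup\dots\cup W_K\cup W\}$.
\end{lem}
\begin{proof}
The two formulas agree for $t_K-w/2\le t\le t_K$, so $\Gamma$ is smooth. For $t\ge t_K+45D_+$ we have $c=q$ and $\varrho=w_+$. Since $H_{\ell+1}=t_K+60D_+$, this and (C1) give (B1). Property (B3) follows from (C3).

Next, $\norm{q-p_K}\le2D_++2D\le\frac52D_+$ and $0\le\kappa_i'\le1/(10D_+)$. So $\norm{c'}\le1/4$ and $0\le\varrho'\le1/4$, and the second derivatives are $O(1/D_+)$. As $H_{\ell+1}\le w^2$, Lemma \ref{lem:tube} and (C4) give (B4).

For $t<t_K$, (B2) follows from (C2) and $2H=w_+$. For $t\ge t_K$, we use $\Pi_{1-\iota}q=\Pi_{1-\iota}p$ and find that on the support
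\[
\norm{y-p}\le2D+w+\frac{t-t_K}{2}\le t-2,\qquad
\norm{\Pi_{1-\iota}(y-p)}\le(1-\kappa_2)(2D+w)+\kappa_2w_+\le w_+ .
\]

Finally, at each time $t\ge t_K$ we have $\kappa_2=0$ or $\kappa_1=1$. In the first case the tube is supported in $W_K$, and in the second it is supported in $W$. So $\Gamma=0=\cC^{[j]}$ for $t\ge t_K$ and $y\notin W_K\cup W$. For $t\le t_K$ use (C5).
\end{proof}

\subsection{Analysis for the Cost of Crossing a Block}
\paragraph{Random Blocks and Chains.}
A \emph{random level-$\ell$ block} has public data $(\iota,p,a)$, where $a-p\in E_\iota$ and $\norm{a-p}\le D_\ell$. Draw a \emph{secret} $b$ uniformly from the sphere of radius $D_\ell$ in $E_\iota$, and set $q=a+b$. At level $1$ the block is \eqref{eq:base}. At higher levels it is \eqref{eq:next}, built on a random chain that is independent of $b$.

A \emph{random chain} from $p_0$, with prescribed alternating types, is built one block at a time. Its $j$-th block is a random block with fresh independent secrets and public data $(\iota_j,p_{j-1},a_j)$, where
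\[
a_j=\Pi_{1-\iota_j}p_{j-1}+\Pi_{\iota_j}p_0 .
\]
If $b_j$ is the secret of this block, then $p_j=a_j+b_j$ and $\Pi_{\iota_j}(p_j-p_0)=b_j$. By induction, both components of $p_j-p_0$ have norm at most $D_\ell$. So the requirements on the public data and on the chain are met. Moreover,
\begin{equation}\label{eq:exit}
W_j=\{y:\norm{\Pi_{\iota_j}(y-p_0)-b_j}\le\rho_\ell D_\ell\},\qquad\rho_\ell:=4w_\ell/D_\ell=8/k_\ell .
\end{equation}

\paragraph{The Search Game.}
A \emph{strategy} is a deterministic rule that makes an infinite sequence of enriched queries. It is defined for all sequences of answers, and may depend on the public data. For $Y\subset\RR^{2m}$, let $Z(Y)$ be the total cost of the queries made before the first query whose point $(t,y)$ has $y\in Y$. If there is no such query, set $Z(Y)=\infty$. Define
\[
M_1=\lfloor m/2\rfloor,\quad M_{\ell+1}=k_{\ell+1}^2M_\ell,\qquad
\delta_1=m2^m\rho_1^{m/2-1},\quad\delta_{\ell+1}=\delta_\ell+k_{\ell+1}^2M_{\ell+1}\rho_\ell^{m-1}.
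\]

\begin{prop}\label{prop:block}
For any public data, every strategy that queries a random level-$\ell$ block with exit set $W$ satisfies $\EE\min\{Z(W),M_\ell\}\ge(1-\delta_\ell)M_\ell$.
\end{prop}

The induction step is stated separately, because we use it again at the top level.

\begin{lem}[Costs Add]\label{lem:add}
Assume Proposition \ref{prop:block} at level $\ell$. Take a random chain of $K\le k_{\ell+1}^2$ blocks of level $\ell$. Let $W_{K+1}$ be a random closed set, independent of the chain, with $\PP[y\in W_{K+1}]\le\rho_\ell^{m-1}$ for each $y$. Let $G$ be a random smooth function such that, for each $j\le K$,
\begin{equation}\label{eq:local}
G=\cC^{[j]}\quad\text{on }\{y\notin W_j\cup\dots\cup W_{K+1}\}.
\end{equation}
Then, with $M=KM_\ell$, every strategy that queries $G$ satisfies
\[
\EE\min\{Z(W_K\cup W_{K+1}),M\}\ge(1-\delta_{\ell+1})M .
\]
\end{lem}
\begin{proof}
We define an \emph{ideal run} of the strategy, which starts in stage $j=1$. When a query at $(t,y)$ arrives, increase $j$ by one for as long as $j\le K$ and $y\in W_j$. If $j=K+1$, stop. Otherwise answer the query from $\cC^{[j]}$, and charge its cost to stage $j$. Let $Z_j$ be the total charge of stage $j$, with $Z_j=\infty$ if that stage is never reached.

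\emph{Each stage is expensive.} Condition on all secrets of the first $j-1$ blocks. They determine whether stage $j$ is reached, the run up to that moment, and the pending query. By (C5) and the product rule, each answer in stage $j$ can be computed from the answer of $\Gamma_j$ to the same enriched query. The stage ends at the first query with $y\in W_j$. So stage $j$ is a strategy against the $j$-th random block, and
\begin{equation}\label{eq:stage}
\EE\min\{Z_j,M_\ell\}\ge(1-\delta_\ell)M_\ell .
\end{equation}

\emph{Jumps are rare.} Let $\mathcal B$ be the event that one of the first $M$ queries of the ideal run is answered in some stage $j$ and has $y\in W_i$ for some $i>j$. Fix $i\in\{2,\dots,K+1\}$. The queries answered in the stages before $i$ are determined by the secrets of the first $i-1$ blocks, and $W_i$ is independent of these secrets. By \eqref{eq:exit} and Lemma \ref{lem:cap}, or by assumption if $i=K+1$, a fixed point lies in $W_i$ with probability at most $\rho_\ell^{m-1}$. Hence
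\[
\PP[\mathcal B]\le KM\rho_\ell^{m-1}\le\delta_{\ell+1}-\delta_\ell .
\]

\emph{Comparison with the real run.} Suppose $\mathcal B$ does not occur. Among the first $M$ queries, each one that is answered in stage $j$ lies in the open set of \eqref{eq:local}. By induction, the real run makes the same queries and receives the same answers. None of these answered queries has $y\in W_K\cup W_{K+1}$. If the ideal run answers at least $M$ queries, then $Z(W_K\cup W_{K+1})\ge M$. Otherwise all its stages end, and $Z(W_K\cup W_{K+1})\ge\sum_jZ_j$. In both cases
\[
\min\{Z(W_K\cup W_{K+1}),M\}\ge\sum_{j=1}^K\min\{Z_j,M_\ell\}.
\]
The right side never exceeds $M$. By \eqref{eq:stage}, the expectation of the left side is therefore at least $(1-\delta_\ell)M-M\,\PP[\mathcal B]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:block}]
Let $\ell=1$. The block \eqref{eq:base} is a known function of $t$ and of
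\[
\norm{y-c(t)}^2=\norm{y-p-\kappa(a-p)}^2-2\kappa\inner{y-p,b}+2\kappa^2\inner{a-p,b}+\kappa^2D_1^2,
\]
where $\kappa=\kappa(t)$. Reveal $\inner{a-p,b}$ at the start. Consider a query at $(t,y)$ whose matrix has $j$ columns, with $y$-components $y^{(1)},\dots,y^{(j)}$. The restriction of the block to the whole queried affine subspace is determined by the $j+1$ numbers
\[
\inner{y-p,b},\ \inner{y^{(1)},b},\ \dots,\ \inner{y^{(j)},b}.
\]
So a query that is preceded by cost at most $M_1-1$ is a function of at most $M_1$ adaptive linear measurements of $b$. If $Z(W)<M_1$, then one of the at most $M_1$ such queries has $\norm{\Pi_\iota(y-a)-b}\le\rho_1D_1$. Lemma \ref{lem:measure} and a union bound give $\PP[Z(W)<M_1]\le\delta_1$.

To pass from $\ell$ to $\ell+1$, apply Lemma \ref{lem:add} with $K=k_{\ell+1}^2$, $G=\Gamma$ and $W_{K+1}=W$. Its hypotheses hold by Lemmas \ref{lem:cap} and \ref{lem:next}, because $\rho_{\ell+1}\le\rho_\ell$. Finally, $Z(W)\ge Z(W_K\cup W)$.
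\end{proof}

\begin{lem}[Summable Losses]\label{lem:sum}
For every $\ell\ge1$, we have $\delta_\ell\le2^{-n-1}$ and $M_\ell\ge nH_\ell/(10H_1)$.
\end{lem}
\begin{proof}
By \eqref{eq:scales}, $M_{\ell+1}\le mH_{\ell+1}\le4mH_{\ell-1}^2$ and $k_{\ell+1}^2\le H_{\ell-1}^{1/2}$. Also $H_{\ell-1}\le(2k_\ell)^6$. For $m\ge20$ we have $2^{14}m\le2^m$ and $m-16\ge m/5$, so
\[
\delta_{\ell+1}-\delta_\ell\le4m(2k_\ell)^{15}(8/k_\ell)^{m-1}=2^{14}m\,8^mk_\ell^{16-m}\le\big(16k_\ell^{-1/5}\big)^m .
\]
Similarly, $\delta_1\le4^m(8/k_1)^{m/5}\le(16k_1^{-1/5})^m$. Since $n\le2m+2$,
\[
\delta_\ell\le2\Big(16\sum_ik_i^{-1/5}\Big)^m\le2\cdot16^{-m}\le2^{-n-1}.
\]
For the second claim, $M_1\ge n/5$, and by \eqref{eq:scales}
\[
\frac{H_\ell}{M_\ell}=\frac{H_1}{M_1}\prod_{i=2}^\ell\left(1+\frac{60}{k_i}\right)\le\frac{2H_1}{M_1}.\qedhere
\]
\end{proof}

\subsection{Concluding the Proof}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
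\textbf{Part 1: The Normalised Function.}
Let $X\ge H_1$, to be chosen in Part 4. Take $\ell$ with $H_\ell\le X<H_{\ell+1}$, and let $K=\min\{\lfloor X/H_\ell\rfloor,k_{\ell+1}^2\}$. Since $H_{\ell+1}\le2k_{\ell+1}^2H_\ell$, we have $X/2\le t_K\le X$. Take a random chain $\cC$ of $K$ blocks of level $\ell$ from $p_0=0$. With $w=w_\ell$, set
\[
G=\psi\left(\frac{t-t_K}{w}\right)\cC,\qquad J=S_0-h(S_0)+G,\qquad F=t-2J .
\]
By (C1), $G=\cC$ on $\{y\notin W_K\}$. So (C5) gives \eqref{eq:local} with $W_{K+1}=\emptyset$.

We have $S_0-h(S_0)\le\min\{t,0\}$, and $0\le G\le t_K+w$ by (C3). Hence $F\ge-2(t_K+w)$. At the origin $S_0\ge-1$, so $F(0)\le2$. Therefore $F(0)-\inf F\le3X$.

The Hessian of $G$ is bounded by (C4) for $2w_1\le t\le t_K$, and by (C1) and \eqref{eq:product} for all other $t$. So $\norm{\nabla^2F}\le\Lambda'$ everywhere, for an absolute constant $\Lambda'$.

\medskip\noindent\textbf{Part 2: No Small Gradient Outside $W_K$.}
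We claim that $J$ is admissible at every point with $y\notin W_K$.
\begin{itemize}
\item Suppose $t<2w_1$. Then $J=S_0-h(S_0)+h(S_0)\psi(\norm y/w_1)$. So $\partial_tJ=1$ if $\norm y<1$, and $V_0J\le0$ otherwise.
\item Suppose $t\ge2w_1$ and the point is in $\supp G$. Then $t<t_K$ by (C1), and $S_0\ge2$ by (C2). So $J=\cC$ nearby, and (C4) applies.
\item Suppose $t\ge2w_1$ and the point is outside $\supp G$. Then $J=S_0-h(S_0)$ nearby. This vanishes nearby if $\norm y<1$, and satisfies $V_0J=0$ otherwise.
\end{itemize}
By \eqref{eq:admissible}, $\norm{\nabla F}\ge1/2$ whenever $y\notin W_K$.

\medskip\noindent\textbf{Part 3: Reaching $W_K$ Is Expensive.}
The function $F+2G$ is not random, so a query to $F$ is equivalent to a query to $G$. Let $M=KM_\ell$. Apply Lemma \ref{lem:add}, and then Markov's inequality to $M-\min\{Z(W_K),M\}$. With Lemma \ref{lem:sum}, we find that every strategy satisfies
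\begin{equation}\label{eq:final}
\PP[Z(W_K)\le M/2]\le2\delta_{\ell+1}\le2^{-n},\qquad\text{where}\quad\frac M2\ge\frac{nt_K}{20H_1}\ge\frac{nX}{40H_1}.
\end{equation}

\medskip\noindent\textbf{Part 4: Rescaling.}
Let $c_0=1/(1920\Lambda'H_1)$, $X=T/(48\Lambda')$ and $\beta=4\epsilon\Lambda'/L$. Then $T\ge6/c_0$ implies $X\ge H_1$, and $nX/(40H_1)=c_0nT$. Define
\[
f(x)=4\epsilon\beta\,F(x/\beta),
\]
where $F$ ignores the last coordinate if $n$ is even. Then $\norm{\nabla^2f}\le L$ and $f(0)-\inf f\le12\epsilon\beta X=\Delta$. Moreover, $\norm{\nabla f(x)}\ge2\epsilon$ unless the $y$-component of $x/\beta$ lies in $W_K$.

Take an algorithm of total cost at most $c_0nT$, and fix its seed. Treat its output as one more query, and continue with arbitrary queries. After rescaling, this is a strategy against $F$. If a queried point or the output has $\norm{\nabla f}<2\epsilon$, then $Z(W_K)\le c_0nT\le M/2$. By \eqref{eq:final}, this has probability at most $2^{-n}$. Averaging over the seed completes the proof.
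\end{proof}

\section{Proof for the Optimal Complexities}
\subsection{Proof for Optimal Iteration Complexity (Theorem \ref{thm:optimal})}
\paragraph{Part (i).}
If $\gamma\le1/n$, let the oracle return a uniformly random unit vector. It has alignment $1/n$ and can be simulated at no cost.

Otherwise let $j=\lceil\gamma n\rceil$ and $g=\nabla f(x)$. The oracle draws a uniformly random orthonormal frame $P\in\RR^{n\times j}$. It returns $\hat v=PP^\top g/\norm{P^\top g}$, or the first column of $P$ if $P^\top g=0$. Then
\[
\EE\inner{\hat v,g}^2=\EE\norm{P^\top g}^2=\frac jn\norm g^2\ge\gamma\norm g^2 .
\]
One query of cost $j+1\le3\gamma n$ simulates such a refresh.

In both cases the algorithm can be simulated without refreshes, at cost at most $Q+3\gamma nR\le c_0nT$. Theorem \ref{thm:lower} applies.

\paragraph{Part (ii).}
For the upper bound, take $\alpha=1/L$ in Theorem \ref{thm:upper} and note that
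\[
\theta+(1-\theta)\frac\gamma r\ge\max\left\{\theta,\frac\gamma r\right\}\ge\frac12\left(\frac dn+\frac\gamma r\right).
\]

For the lower bound, run a $(d,r)$-method for $N$ iterations, where $N$ is at most the left side of \eqref{eq:optimal}. Let it also query the values at $x_0,\dots,x_{N-1}$, and output $x_N$. Then $Q\le N(d+3)\le4Nd$ and $R\le N/r+1$. Since $c_0T\ge6$,
\[
\frac Qn+\gamma R\le4N\left(\frac dn+\frac\gamma r\right)+1\le\frac{c_0T}3 .
\]
By part (i) and averaging, there is a fixed $f\in\cF(n,L,\Delta)$ for which, with probability at least $1/2$, all of $x_0,\dots,x_N$ have gradient norm at least $2\epsilon$. For this $f$ we have $\min_{k\le N}\EE\norm{\nabla f(x_k)}^2\ge2\epsilon^2$. As the method was arbitrary, $N<N^\star$.\qed

\subsection{Proof for Computational Cost (Corollary \ref{cor:cost})}
We have $\xi Q+\nu R\ge\min\{n\xi,\nu/\gamma\}(Q/n+\gamma R)$, so the lower bound follows from Theorem \ref{thm:optimal}(i).

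For the upper bound, run Algorithm \ref{alg} with $d=r=1$ and $\alpha=1/L$. Then $\EE e_k^2\ge\gamma\,\EE\norm{g_k}^2$ for every $k$. By \eqref{eq:telescope}, a uniformly random one of the first $\lceil2T/\gamma\rceil$ iterates solves the class, at cost $O(T\nu/\gamma)$. Replacing the guidance oracle by a uniformly random unit vector, which is free and has alignment $1/n$, gives cost $O(Tn\xi)$.\qed

\subsection{Proof for the Sparse Case (Corollary \ref{cor:sparse})}
For the lower bound, apply Theorem \ref{thm:lower} to functions of the first $s$ coordinates. A query in $\RR^n$ is simulated by a query in $\RR^s$ of the same cost.

The upper bound is the known Gaussian direction argument \cite{ns,ptj}, which we include for completeness. Let $g_k=\nabla f(x_k)$, draw $u_k\sim\mathcal N(0,I_n)$, and set $x_{k+1}=x_k-\alpha\inner{u_k,g_k}u_k$ with $\alpha=1/(L(s+2))$. Since $f(x)=f(\Pi x)$,
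\[
f(x_{k+1})\le f(x_k)-\alpha\inner{u_k,g_k}^2+\frac{L\alpha^2}{2}\inner{u_k,g_k}^2\norm{\Pi u_k}^2 .
\]
As $g_k=\Pi g_k$, we have $\EE[\inner{u_k,g_k}^2\norm{\Pi u_k}^2\mid x_k]=(s+2)\norm{g_k}^2$. So the expected decrease is at least $\EE\norm{g_k}^2/(2L(s+2))$. A uniformly random one of the first $\lceil2(s+2)T\rceil$ iterates solves the class, and each iteration has cost two.\qed

\end{document}
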